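# A Square-Root Law for Privacy Amplification by Bounded-Depth Sampling of Two-Owner Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under record-level differential privacy (DP), sampling at rate $\eta$ shrinks the privacy parameter by a factor of $\eta$. Under user-level DP, the sample-and-explore method of Fang and Yi loses a factor of $\tau$, a promised bound on the number of users adjacent to any user. We determine how much of this loss is avoidable when records have two owners.

Consider any mechanism on $n$ users that samples users and records at rate $\eta\ge 1/n$, explores around them to depth $r$, and processes what it sees arbitrarily. Let $\mu=\min\{\tau,\eta^{-1/2}\}$. If $r=o(\log\mu)$ and $\varepsilon+\delta\ge\eta^{O(1)}$, its counting error is $\Omega(\min\{n,\mu^{1-o(1)}/(\varepsilon+\delta)\})$, even if accuracy is required only when each user has at most one record. Conversely, depth 6 suffices for DP noise $O(\sqrt{\log(n/\delta)/\eta}/\varepsilon+1/\eta)$ per unit of the contribution bound, with no bound on $\tau$, using exponential time in the worst case. For polynomially small $\eta$ and $\delta$, the best amplification factor at these depths is therefore $\min\{\tau\eta,\sqrt\eta\}$, up to $\mu^{o(1)}$. The lower bound exceeds the non-private one when $\varepsilon$ is below roughly $\eta\mu$.

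## 1 INTRODUCTION

We start from the definition of differential privacy.

**Definition 1.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP on a class of instances if, for all neighboring $I,I'$ in the class and every event $Z$,
$$\Pr[\mathcal M(I)\in Z]\le e^\varepsilon\Pr[\mathcal M(I')\in Z]+\delta .$$

The class matters here, because the benefit of sampling depends on what is promised about the input.

### 1.1 Sum Estimation under User-level DP

We use the model of Fang and Yi [10]. An instance $I$ has a set of users and a set of records. Each record has a nonnegative weight and an ordered tuple of $\ell$ *owners*, possibly with repeats. Two instances are neighbors if one arises from the other by deleting some or all records of one user, and possibly that user once no records remain. The query $f(I)$ is the total weight. The case $\ell=2$ includes edge counting under node-DP and joins that protect both customers and suppliers.

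A user's *contribution* is the total weight of that user's records. Two users are *adjacent* if they share a record, and distances refer to this adjacency. An instance is *$\tau$-bounded* if each user is adjacent to at most $\tau$ others. The value $\tau=\infty$ means that nothing is promised.

Privacy must hold on all $\tau$-bounded instances. Accuracy is required when all contributions are at most a given $C$.

### 1.2 Sampling and Exploration

With access to the whole instance, noise $O(C/\varepsilon)$ suffices for every $\tau$ [9, 15]. Sample-and-explore [10] draws random users and reads their records. Its DP noise is larger by a factor of $O(\tau\sqrt{\log(1/\delta)})$. Fang and Yi suggest that this loss is inherent, without proving a lower bound, and they ask what sampling records could achieve.

A better mechanism might sample records, look further to recognize heavy users, or compare different samples. We allow all three.

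**Definition 1.2.** For $r\ge1$, the *depth-$r$ view* of a user $v$ consists of all records having an owner within distance $r-1$ of $v$, together with their weights and owners. The view of a record is the union of its owners' views. In an *$(\eta,r)$-local mechanism*, every user and every record independently becomes a *seed* with probability $\eta$. The output is any randomized function of the user set, the seeds, and their depth-$r$ views.

*Example 1.1.* Simple sampling [10] and the sampling of join results [21] are $(\eta,1)$-local. Sample-and-explore draws $k$ of the $n$ users with replacement. At rate $\eta=8k/n$ there are at least $k$ user seeds with probability above $0.95$, and these can simulate the $k$ draws. Otherwise the simulation outputs a fixed value. On a fixed user set this failure is independent of the records, so privacy is unaffected. □

### 1.3 Our Results

The lower bound concerns a very weak form of accuracy. An *$m$-matching* is an instance on $n$ users with $m$ records of weight $C$, owned by disjoint pairs. A mechanism *detects $m$* if some event is at least $1/4$ more likely on every $m$-matching than on the instance without records. Error below $Cm/2$ with probability $2/3$ on these instances implies detection, also after the simulation in Example 1.1.

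Throughout, $\log$ has base 2 and
$$\mu=\min\{\tau,\eta^{-1/2}\}.$$

**Lower bound (Theorem 4.4).** For every $\gamma\in(0,1)$ and $\kappa\ge1$ there is $c>0$ with the following property. Let $\ell\ge2$, $\eta\ge1/n$, $\varepsilon+\delta\ge\eta^\kappa$ and $r\le c\log\mu$. If an $(\eta,r)$-local mechanism is $(\varepsilon,\delta)$-DP on $\tau$-bounded instances and detects $m\le n/4$, then
$$m\ \ge\ \max\left\{\frac1{12\eta},\ \frac{\mu^{1-\gamma}}{\varepsilon+\delta}\right\}.$$
Thus the factor $\tau$ is essentially necessary while $\tau\le\eta^{-1/2}$, whether users or records are sampled.

**Upper bound (Theorem 5.3).** Beyond that point, $\tau$ is unnecessary. For $\ell=2$, $\varepsilon\le1$ and $0<\delta\le1/4$, an $(\eta,6)$-local mechanism is $(\varepsilon,\delta)$-DP on all instances with at most $n$ users. When contributions are at most $C$, its error is, with probability $4/5$,
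$$O\left(\sqrt{\frac{Cf(I)}\eta}+\frac C\eta+\frac C\varepsilon\sqrt{\frac{\log(n/\delta)}\eta}\right).$$
For general $\ell$, the last square root becomes the power $1-1/\ell$.

For $\ell=2$ and polynomially small $\eta$ and $\delta\le\varepsilon$, the smallest detectable $m$ is therefore $\Theta(1/\eta)+\mu^{1\pm o(1)}/\varepsilon$ at every depth $6\le r=o(\log\mu)$ (Corollary 5.4). To read this as amplification, suppose the sample contains about $x=\eta m$ records, with $x$ at least a large constant. Detecting them without amplification costs a budget of order $1/x$. The best budget after amplification is
$$\min\{\tau\eta,\sqrt\eta\}\cdot\mu^{\pm o(1)}/x,$$
compared with $\eta/x$ under record-level DP. Some depth restriction is needed, since depth $O(\log n)$ breaks the lower bound (Proposition 5.5).

These results have three limitations.

- The privacy term dominates $1/\eta$ only when $\varepsilon$ is below roughly $\eta\mu$. This is the range reached by amplifying a mechanism with budget $O(1)$. For constant final $\varepsilon$, the lower bound gives only the non-private term.
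- We account for sampling rate and depth, not running time.
- For $\ell\ge3$, the exponents $1/2$ and $1-1/\ell$ do not match.

## 2 RELATED WORK

Amplification by sampling appears in [14], and tight record-level bounds are in [2]. Fang and Yi [10] began its study for jointly owned records. The closest later work is DP-S4S [21], which samples join results and computes amplification from a bound on the number of records per user. Group-privacy amplification is analyzed in [13, 23]. The tightness results in [2, 13, 23] concern particular or worst-case base mechanisms. They do not rule out a specially designed estimator that amplifies better, which is our question. Bun et al. [6] show that survey designs such as cluster sampling can fail to amplify privacy.

Node-private sums are commonly computed through low-sensitivity extensions of the query [3, 7, 9, 15], recently in nearly linear time [1]. These methods read the whole instance. Private sublinear graph algorithms are studied in [4]. The local node-DP model [22] imposes a different restriction, in which nodes randomize their own reports. Our curator sees all sampled views in the clear.

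Kuhn, Moscibroda and Wattenhofer [17] prove locality lower bounds for approximation, and Fleming and Yoshida [12] derive such bounds from sensitivity. The exponent in [17] decays as the radius grows, whereas ours stays near $1/2$.

We borrow several tools. Gluing two copies of a graph along a vertex set is familiar from the study of graph norms [8]. Section 5 uses envelopes in the style of McShane [19] and the permutation proof [16] of Bollobás's set-pair inequality [5]. Section 5.4 uses local simulation of random greedy matching [20] and its depth bound [11].

## 3 PRELIMINARIES

### 3.1 Graphs and Homomorphism Counts

Graphs are finite and simple. We identify a graph on $[n]$ with the instance having one record of weight $C$ per edge. The owners are the endpoints in increasing order, with one repeated if $\ell>2$. For an instance or graph, $I-u$ deletes the records of $u$, and $I-X$ does so for every user in $X$. We write $G\setminus E$ for edge deletion and $iH$ for $i$ disjoint copies of $H$.

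Put $\theta=\varepsilon+\delta$. Under $(\varepsilon,\delta)$-DP, an event's probability differs between neighbors by at most $1-e^{-\varepsilon}+\delta\le\theta$. This is the only consequence of privacy used in the lower bound.

Let $\hom(Q,H)$ and $\operatorname{inj}(Q,H)$ count homomorphisms and injective homomorphisms from $Q$ to $H$.

**Lemma 3.1** ([18, Section 5.2]). *The function $\operatorname{inj}(Q,\cdot)$ is a linear combination of the functions $\hom(Q',\cdot)$, where $Q'$ ranges over the loop-free graphs obtained from $Q$ by identifying vertices and merging parallel edges.*

A *functional of range $s$* is a finite real linear combination
$$L(H)=\sum_Q c_Q\hom(Q,H)$$
in which each $Q$ is connected, has an edge, and has diameter at most $s$. There is no restriction on the signs or sizes of the coefficients.

### 3.2 Releasing a Poisson Count

For $0<\eta<1$, let $\lambda=\ln\frac1{1-\eta}\ge\eta$.

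**Lemma 3.2.** *Suppose $F\ge0$ changes by at most $\Gamma>0$ between neighbors, and let $b=1+\lambda\Gamma/\varepsilon$. Then*
$$\big(\mathrm{Poi}(\lambda F(I))+\mathrm{Lap}(b)\big)/\lambda$$
*is $\varepsilon$-DP. It has mean $F(I)$ and standard deviation $O(\sqrt{F(I)/\eta}+1/\eta+\Gamma/\varepsilon)$.*

*Proof.* Of two neighboring Poisson counts, the one with larger mean is the other plus an independent $D\sim\mathrm{Poi}(x)$, where $x\le\lambda\Gamma$. Shifting by $D$ changes a Laplace density by a factor between $e^{-D/b}$ and $e^{D/b}$. The ratio of the output densities therefore lies between $\mathbb Ee^{-D/b}$ and $\mathbb Ee^{D/b}$. Both have logarithm of absolute value at most
$$\lambda\Gamma(e^{1/b}-1)\le\lambda\Gamma/(b-1)=\varepsilon.$$
The variance of the output is $F(I)/\lambda+2b^2/\lambda^2$. □

Seeds generate such counts. Set $Z_v=0$ if user $v$ is not a seed. Otherwise draw $Z_v$ from $\mathrm{Poi}(\lambda)$ conditioned on being positive. The $Z_v$ are then independent $\mathrm{Poi}(\lambda)$ variables, so for fixed scores $g_v\in[0,1]$,
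$$\sum_v\mathrm{Bin}(Z_v,g_v)\sim\mathrm{Poi}\Big(\lambda\sum_vg_v\Big).\tag{1}$$

*Example 3.1.* Scale to $C=1$, and let $f_v$ be the weight of the records whose first owner is $v$. Take the truncated scores $g_v=\min\{f_v,1\}$ of [10]. On $\tau$-bounded instances their sum has sensitivity at most $\tau+1$. This gives a pure-DP mechanism of depth 1 that detects some $m=O(1/\eta+\tau/\varepsilon)$. □

## 4 LIMITS OF PRIVACY AMPLIFICATION

We first show that a functional of small range that responds to a single edge has sensitivity nearly $2^h$ on graphs of size about $4^h$. We then extract such a functional from any local mechanism. The extraction works for graphs of size nearly $1/\eta$, which explains the square root.

### 4.1 Reflecting a Graph

Fix a functional $L$ of range $s$. For edge sets $X,E$ of $G$, define
$$\langle X,E\rangle_G=L(G)-L(G\setminus X)-L(G\setminus E)+L(G\setminus(X\cup E)).$$
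Give each homomorphism from $Q$ the weight $c_Q$. By inclusion–exclusion, $\langle X,E\rangle_G$ is the total weight of the homomorphisms whose image uses an edge of $X$ and an edge of $E$.

A *configuration* $(G,X,E)$ is a graph with its vertices divided into a left side and a right side, such that:

1. the edges between the sides form a complete bipartite graph $E$ between a nonempty left set $A$ and a nonempty right set $B$;
2. $X$ is either $E$ or a nonempty set of edges inside the left side.

Its *value* is $\langle X,E\rangle_G/(|A||B|)$. Its *gap* is the distance from the set of endpoints of $X$ to $B$. Every image has diameter at most $s$, so a configuration with gap greater than $s$ has value zero.

Form $G^*$ by taking two copies of the left side and attaching both to the same right side. Use subscripts 1 and 2 for the copies. We claim that
$$\langle X_1\cup X_2,E_1\cup E_2\rangle_{G^*}=2\langle X,E\rangle_G+\langle X_1,E_2\rangle_{G^*}+\langle X_2,E_1\rangle_{G^*\setminus X_1},\tag{2}$$
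where the last term is omitted if $X=E$.

To prove this, classify the images counted on the left of (2). All of them are connected.

- An image avoiding $E_2$ lies in the first copy of $G$. These images contribute $\langle X,E\rangle_G$, and so do the images avoiding $E_1$.
- Images using $E_1$, $E_2$ and $X_1$ contribute $\langle X_1,E_2\rangle_{G^*}$. Indeed, every edge of $X_1$ has an endpoint in the first left copy, so a connected image using $X_1$ and $E_2$ must use $E_1$.
- The remaining images use $E_1$, $E_2$ and $X_2$, and avoid $X_1$. By the same reasoning they give the last term. There are none if $X=E$.

The left side of (2) belongs to a configuration in which both copies are on the left. Call it the *double*. It has twice as large a set $A$, the same $B$, and the same gap.

Each of the last two terms belongs to a configuration that we call a *turn*. For $(G^*,X_1,E_2)$, the second copy becomes the right side and everything else becomes the left side. The sizes $|A|$ and $|B|$ are exchanged. A path from $X_1$ to $A_2$ must first reach $B$, so the gap grows by at least one. The other turn is symmetric, and deleting $X_1$ cannot shorten a path.

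Dividing (2) by $2|A||B|$ proves the following.

**Lemma 4.1.** *For every configuration, one of its turns satisfies*
$$|\mathrm{value}|\le|\mathrm{value}(\text{double})|+|\mathrm{value}(\text{turn})|.$$

*Example 4.1.* Let $L(H)=\sum_v\deg(v)^2$, and let $G$ be a single edge with $X=E$. Then $G^*$ is a path with two edges, and (2) reads $6=2\cdot2+2$. The final 2 measures the interaction between the two edges. □

### 4.2 Sensitivity of Functionals with Small Range

Fix an integer $h\ge1$. Start with the single edge $K_2$ and $X=E$. This configuration has value $L(K_2)$, gap zero, and $|A|=|B|=1$.

Apply Lemma 4.1 repeatedly to build a binary tree. Stop a branch when it has made $s+1$ turns or when $|A|=2^h$. Leaves of the first kind have value zero. Call the others *full*. Then $|L(K_2)|$ is at most the sum of the absolute values of the full leaves.

*Number of full leaves.* The sizes $|A|,|B|$ are powers of two, and both are below $2^h$ until a branch stops. A double multiplies their product by two, and a turn preserves it. A full leaf is thus described by a word with at most $2h-1$ doubles and at most $s$ turns.

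No such word is a prefix of another. Padding each at the end to exactly $2h$ doubles and $s$ turns is therefore injective. Hence there are at most $\binom{2h+s}{s}$ full leaves.

*Size and degree.* Each step at most doubles the numbers of vertices and edges, so both are at most $2^{2h+s}$ at a full leaf.

A step raises degrees only in $B$, and raises them by $|A|$. Cut the word after every turn, giving at most $s+1$ pieces. Within a piece, the successive values of $|A|$ are distinct powers of two below $2^h$, so they sum to at most $2^h-1$. The maximum degree is consequently at most $(s+1)2^h$.

*Value.* Suppose that $|L(H)-L(H-u)|\le\Delta$ for all subgraphs $H$ of a full leaf $G$ and all $u$. The graphs $G$ and $G\setminus E$ agree after deleting all edges at $B$. So
$$|L(G)-L(G\setminus E)|\le2\Delta|B|,$$
and the same holds with $G\setminus X$ in place of $G$. The leaf's absolute value is at most $4\Delta/|A|=4\Delta2^{-h}$.

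Combining the three estimates gives the sensitivity bound.

**Lemma 4.2.** *Let $L$ have range $s$. Suppose that $|L(H)-L(H-u)|\le\Delta$ whenever $H$ has at most $2^{2h+s}$ vertices, at most $2^{2h+s}$ edges, and maximum degree at most $(s+1)2^h$. Then*
$$|L(K_2)|\le4\binom{2h+s}{s}\frac{\Delta}{2^h}.$$

### 4.3 From Mechanisms to Functionals

Let $\mathcal M$ be $(\eta,r)$-local and $(\varepsilon,\delta)$-DP on $\tau$-bounded instances, and suppose it detects $m\le n/4$. Define it arbitrarily on observations that violate the promise. Choose integers $h,J\ge1$, and set
$$s=(2r+1)J,\qquad N=2^{2h+s},\qquad\rho=(11\eta N)^J.$$
Assume that
$$\tau\ge(s+1)2^h,\qquad n\ge2JN,\qquad11\eta N\le\tfrac12,\qquad\rho\le\theta2^{-h}.\tag{3}$$

Let $p(H)$ be the probability of the detecting event when $H$ is placed on $[n]$ by a uniformly random injection. For graphs $H$ on a fixed set $S$ of $JN$ vertices, define
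$$\Phi(H)=\frac1m\sum_{j=0}^{m-1}p(H\sqcup jK_2).$$
These graphs fit because $JN+2m\le n$. Smaller graphs are padded to $S$ with isolated vertices.

*Step 1: Truncating to $J$ seeds.* Call the vertices and vertex pairs of $S$ *items*. For a set $D'$ of vertices and edges of $H$, let $\Phi(H\mid D')$ be the probability above, conditioned on $D'$ being exactly the seeds inside $S$. For a set $D$ of items, put
$$\varphi_D(H)=\sum_{D'\subseteq D}(-1)^{|D\setminus D'|}\Phi(H\mid D')$$
if every pair in $D$ is an edge of $H$, and $\varphi_D(H)=0$ otherwise.

Möbius inversion gives $\Phi(H\mid D')=\sum_{D\subseteq D'}\varphi_D(H)$. Taking the expectation over the seeds gives
$$\Phi(H)=\sum_D\eta^{|D|}\varphi_D(H).$$
Let $\Phi_J$ be the part of this sum with $|D|\le J$. Since $|\varphi_D|\le2^{|D|}$, every $H$ with at most $JN$ edges satisfies
$$|\Phi(H)-\Phi_J(H)|\le\sum_{j>J}\binom{2JN}{j}(2\eta)^j\le\sum_{j>J}(4e\eta N)^j\le\rho.\tag{4}$$

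*Step 2: Expanding in homomorphism counts.* Write $\varphi_D$ as a multilinear polynomial in the edge indicators of $H$. The coefficient of an edge set $Q$ is
$$\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}\varphi_D(Q').$$
It vanishes if some pair in $D$ is absent from $Q$.

It also vanishes if some edge $e\in Q$ lies outside the views of all items of $D$ in $Q$. In that case $e\notin D$, and deleting $e$ from any $Q'\subseteq Q$ changes none of these views. The terms then cancel in pairs.

A nonempty view is connected and has diameter at most $2r+1$. So every monomial of $\Phi_J$ is a union of at most $J$ connected graphs of diameter at most $2r+1$. Identifying vertices preserves this property.

The random placement makes $\Phi_J$ invariant under permutations of $S$. Isomorphic monomials thus have equal coefficients, and $\Phi_J$ is a combination of injective homomorphism counts. Lemma 3.1 now gives
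$$\Phi_J(H)=\Phi_J(\varnothing)+\sum_Qc_Q\hom(Q,H),\tag{5}$$
where every $Q$ is such a union and has no isolated vertices. Each $Q$ has at most $J$ components, and each connected $Q$ has diameter at most $s$. Let $L$ be the part of the sum over connected $Q$. It is a functional of range $s$.

*Step 3: Recovering $L$.* If $Q$ has $d$ components, then $\hom(Q,iH)=i^d\hom(Q,H)$. Let $H$ have at most $N$ vertices. By (5), the numbers $(\Phi_J(iH)-\Phi_J(\varnothing))/i$, for $1\le i\le J$, are values of a polynomial in $i$. This polynomial has degree less than $J$ and constant term $L(H)$. Its $J$-th finite difference is zero, so
$$L(H)=\sum_{i=1}^Ja_i\,\frac{\Phi_J(iH)-\Phi_J(\varnothing)}i,\qquad a_i=(-1)^{i+1}\binom Ji.\tag{6}$$
Here $\sum_ia_i=1$ and $\sum_i|a_i|<2^J$.

*Step 4: Privacy bounds the sensitivity.* Let $H$ meet the size and degree bounds in Lemma 4.2. We can pass from $iH$ to $i(H-u)$ in $i$ neighbor steps, all within $\tau$-bounded instances. Therefore $|\Phi(iH)-\Phi(i(H-u))|\le i\theta$. By (3), (4) and (6),
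$$|L(H)-L(H-u)|\le2^J(\theta+2\rho)\le2^{J+1}\theta.\tag{7}$$

*Step 5: Detection bounds $L(K_2)$.* Write $p_j=p(jK_2)$, so that $p_m-p_0\ge1/4$. An isolated edge is observed only if it or one of its endpoints is a seed. Hence
$$|p_{j+1}-p_j|\le3\eta.\tag{8}$$
Telescoping gives
$$\Phi(iK_2)-\Phi(\varnothing)=\frac1m\sum_{j=0}^{i-1}(p_{m+j}-p_j).$$
For $i\le J$, each summand is within $6J\eta$ of $p_m-p_0$. Substituting into (6) and using (4), we get
$$L(K_2)\ge\frac{1/4-6J2^J\eta}{m}-2^{J+1}\rho\ge\frac1{5m}-2^{J+1}\theta2^{-h}.\tag{9}$$
The second inequality uses $\eta\le1/(22N)\le1/(88\cdot8^J)$.

Lemma 4.2 and (7) give $L(K_2)\le8\cdot2^J\binom{2h+s}{s}\theta2^{-h}$. Comparing this with (9) proves an explicit bound.

**Lemma 4.3.** *Assume (3). If an $(\eta,r)$-local mechanism is $(\varepsilon,\delta)$-DP on $\tau$-bounded instances and detects $m\le n/4$, then*
$$m\ge\frac{2^h}{50\cdot2^J\binom{2h+s}{s}(\varepsilon+\delta)}.$$

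### 4.4 Error Analysis

It remains to choose the parameters. Fix $\gamma\in(0,1)$ and $\kappa\ge1$. Suppose $\eta\ge1/n$, $\theta\ge\eta^\kappa$ and $1\le r\le c\log\mu$. Take
$$h=\lfloor(1-\gamma/2)\log\mu\rfloor,\qquad J=\lceil4(\kappa+1)/\gamma\rceil.$$
We have $\mu\ge2^{1/c}$, $\eta\le\mu^{-2}$ and $s\le3Jc\log\mu$. Also, $\binom{2h+s}{s}\le(e(2h+s)/s)^s$. A sufficiently small $c=c(\gamma,\kappa)$ therefore ensures that $h\ge1$ and
$$11\cdot2^s\le\mu^{\gamma/2},\qquad100\cdot2^J\binom{2h+s}{s}\le\mu^{\gamma/2},\qquad\eta^{\gamma/4}\le\frac1{2J}.$$

We check (3). First, $(s+1)2^h\le\mu\le\tau$. Next,
$$11\eta N\le\eta\mu^{2-\gamma/2}\le\eta^{\gamma/4}\le\frac1{2J},$$
which also gives $2JN\le1/\eta\le n$. Finally, $\rho\le\eta^{\kappa+1}\le\theta2^{-h}$.

Lemma 4.3 now gives $m\ge\mu^{1-\gamma}/\theta$, and (8) gives $m\ge1/(12\eta)$. This completes the proof of the lower bound.

**Theorem 4.4.** *For every $\gamma\in(0,1)$ and $\kappa\ge1$, there is $c>0$ such that the following holds. Let $\ell\ge2$, $\eta\ge1/n$, $\varepsilon+\delta\ge\eta^\kappa$ and $1\le r\le c\log\mu$. If an $(\eta,r)$-local mechanism is $(\varepsilon,\delta)$-DP on $\tau$-bounded instances with $n$ users and detects $m\le n/4$, then*
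$$m\ge\max\left\{\frac1{12\eta},\frac{\mu^{1-\gamma}}{\varepsilon+\delta}\right\}.$$
*In particular, any error bound that it meets with probability $2/3$ on all matchings, including the empty one, is $\Omega(C\min\{n,\mu^{1-\gamma}/(\varepsilon+\delta)\})$.*

*Remark.* For fixed $r$ and $\kappa$, and sufficiently large $\tau\le\eta^{-1/3}$, the loss is only polylogarithmic. Take $J=\lceil4(\kappa+1)\rceil$ and $h=\lfloor\log(\tau/(s+1))\rfloor$. Then $11\eta N\le\eta^{1/4}$, and (3) follows as above. Lemma 4.3 gives $m=\Omega(\tau/(\theta\log^s\tau))$, where $s$ is a constant.

## 5 PRIVACY AMPLIFICATION WITHOUT A NEIGHBOR BOUND

We now match the square root. We begin with a local score whose sum can be very sensitive only to users with many others nearby. Such users are almost certainly close to a seed, so their effect can be computed and corrected exactly.

Scale the weights so that $C=1$. Let $n$ be a public upper bound on the number of users, and set
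$$q=\frac{\ln(4n/\delta)}\eta,\qquad T=\lceil q^{1/\ell}\rceil,\qquad\Delta=(T+1)^{\ell-1}.$$
Then $\Delta\ge q/T$ and $\Delta\ge\binom{T+\ell-1}{\ell-1}$.

### 5.1 A Local Score

Call a record *light* if each of its owners has contribution at most 1. Let $y_v(I)$ be the weight of the light records with first owner $v$. Maximizing over sets $X$ of users, define
$$g_v(I)=\max_X\big\{y_v(I-X)-|X|/T\big\},\qquad g(I)=\sum_vg_v(I).$$
Both $y_v$ and $g_v$ lie in $[0,1]$, and every maximizer has at most $T$ users. For any $Y$, the score $g_v(I-Y)$ is determined by $Y$ and the depth-2 view of $v$ in $I$.

*Example 5.1.* In a star with $d$ unit-weight edges, a leaf that is the first owner of its edge has score $\max\{0,1-(d-1)/T\}$. A new user adjacent to the centers of many such stars, each with $d\le T$, lowers every leaf score by $1/T$. So $g$ itself can have large sensitivity. □

Let $B_2(I,u)$ be the set of users within distance 2 of $u$. We bound the effect of $u$ in both directions.

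*Decrease.* Adding $u$ to a maximizer for $I-u$ shows that $g_v(I)\ge g_v(I-u)-1/T$. The two scores are equal if $v\notin B_2(I,u)$. Hence $g(I-u)-g(I)\le|B_2(I,u)|/T$.

*Increase.* Choose a maximizer $X_v$ for each $g_v(I)$. A light record of $I-X_v$ that is not owned by $u$ stays light when $u$'s records are deleted. So $g(I)-g(I-u)$ is at most the weight of the following family $\mathcal R$: the records $t$ of $u$ that are present and light in $I-X_v$, where $v$ is the first owner of $t$. Write $X_t$ for this set $X_v$.

Order the users other than $u$ uniformly at random. Call $t\in\mathcal R$ *early* if all its owners other than $u$ precede all of $X_t$. These two sets are disjoint and have sizes at most $\ell-1$ and $T$. Thus $t$ is early with probability at least $\binom{T+\ell-1}{\ell-1}^{-1}\ge1/\Delta$.

If there are early records, choose one, $t$, for which the first element of $X_t$ comes latest. An empty set counts as latest. No early record then has an owner in $X_t$, so all of them survive in $I-X_t$. In that instance $t$ is light, so $u$ contributes at most 1.

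The early records therefore always weigh at most 1 in total. Taking expectations shows that $\mathcal R$ weighs at most $\Delta$.

**Lemma 5.1.** *For every instance $I$ and user $u$,*
$$-|B_2(I,u)|/T\ \le\ g(I)-g(I-u)\ \le\ \Delta.$$

### 5.2 Correcting for Large Neighborhoods

Define
$$F(I)=\max_Y\big\{g(I-Y)-\Delta|Y|\big\}.$$
Adding $u$ to a maximizer for $I-u$ gives $F(I)\ge F(I-u)-\Delta$. Applying the upper bound of Lemma 5.1 to each $I-Y$ gives $F(I)\le F(I-u)+\Delta$. Neighbors have the same records after one user's records are deleted, and $F$ depends only on the records. So $F$ has sensitivity at most $2\Delta$.

We always have $g(I-Y)\le f(I)$. If all contributions are at most 1, equality holds at $Y=\varnothing$, and hence $F(I)=f(I)$.

Call $u$ *big* if $|B_2(I,u)|>q$, and let $W$ be the set of big users. Suppose that $u\in Y$ is not big. Deleting records cannot enlarge $B_2$. By Lemma 5.1, dropping $u$ from $Y$ lowers $g(I-Y)$ by at most $q/T\le\Delta$. It also saves a penalty of $\Delta$. Some maximizer is therefore contained in $W$.

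For any set $W'$ of users, let $\overline{W'}$ be the set of users within distance 2 of it, and put
$$F_{W'}(I)=\max_{Y\subseteq W'}\Big\{\sum_{v\in\overline{W'}}g_v(I-Y)-\Delta|Y|\Big\}\ \ge0.$$
Deleting records of users in $W$ changes no score outside $\overline W$. We have shown the following.

**Lemma 5.2.** *The function $F$ has sensitivity at most $2\Delta$ and equals $f$ when all contributions are at most 1. Moreover,*
$$F(I)=F_W(I)+\sum_{v\notin\overline W}g_v(I).$$

### 5.3 Privacy and Error Analysis

The mechanism computes the first term exactly and samples the second. It uses only user seeds.

**Algorithm 1: Sum estimation by depth-6 exploration**

1. Make each user a seed with probability $\eta$, and read the depth-6 views.
2. Let $W'$ be the set of big users within distance 2 of a seed.
3. Compute $F_{W'}(I)$ and draw $Z_0\sim\mathrm{Poi}(\lambda F_{W'}(I))$.
4. For each seed $v\notin\overline{W'}$, compute $g_v(I)$ and draw $Z_v$ as in Section 3.2.
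5. Return
$$\frac1\lambda\Big(Z_0+\sum_{\text{seeds }v\notin\overline{W'}}\mathrm{Bin}(Z_v,g_v(I))+\mathrm{Lap}(1+2\lambda\Delta/\varepsilon)\Big).$$

A user's depth-2 view determines whether that user is big. Every user in $\overline{W'}$ is within distance 4 of a seed, so its depth-2 view is contained in that seed's depth-6 view. The algorithm is thus $(\eta,6)$-local.

Compare it with an ideal algorithm that uses $W$ in place of $W'$. The set $W$ does not depend on the seeds. By (1) and Lemma 5.2, the ideal count before adding Laplace noise is distributed exactly as $\mathrm{Poi}(\lambda F(I))$. This is why Step 3 randomizes a quantity that is known exactly: the output then reveals nothing about how $F$ was split into two terms. By Lemma 3.2, the ideal algorithm is $\varepsilon$-DP.

The two algorithms can be coupled to agree unless some big user has no seed within distance 2. On every instance, this has probability at most
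$$n(1-\eta)^q\le\delta/4.$$
Algorithm 1 is therefore $(\varepsilon,(1+e^\varepsilon)\delta/4)$-DP, which implies $(\varepsilon,\delta)$-DP for $\varepsilon\le1$. Its accuracy follows from Lemma 3.2, Chebyshev's inequality and the same coupling. Restoring the scale $C$ gives the upper bound.

**Theorem 5.3.** *Let $\ell\ge2$, $0<\eta<1$, $0<\varepsilon\le1$ and $0<\delta\le1/4$. Algorithm 1 is $(\eta,6)$-local and is $(\varepsilon,\delta)$-DP on all instances with at most $n$ users. If all contributions are at most $C$, then with probability at least $4/5$ its error is*
$$O_\ell\left(\sqrt{\frac{Cf(I)}\eta}+\frac C\eta+\frac C\varepsilon\Big(\frac{\log(n/\delta)}\eta\Big)^{1-1/\ell}\right).$$

*Remark.* Exhaustive search for the two maximizations takes exponential time. When all contributions are at most $C$, both maxima are attained at the empty set.

For $\ell=2$, the error on an $m$-matching is below $Cm/2$ once $m$ exceeds a constant multiple of $1/\eta+\sqrt{\log(n/\delta)/\eta}/\varepsilon$. Use this mechanism when $\tau>\eta^{-1/2}$, and Example 3.1 otherwise. Together with Theorem 4.4, this settles the two-owner case.

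**Corollary 5.4.** *Let $\ell=2$, $1/n\le\eta\le n^{-\Omega(1)}$, $n^{-O(1)}\le\delta\le\varepsilon\le1/4$, and $6\le r=o(\log\mu)$. Among $(\eta,r)$-local mechanisms that are $(\varepsilon,\delta)$-DP on $\tau$-bounded instances with at most $n$ users, the smallest detectable $m$ is*
$$\Theta(1/\eta)+\frac{\min\{\tau,\eta^{-1/2}\}^{1\pm o(1)}}{\varepsilon},$$
*whenever it is at most $n/4$.*

### 5.4 Exploring to Logarithmic Depth

Known facts about greedy matching show that the depth restriction in Theorem 4.4 is needed. Let $\ell=2$. Scan the edges of the adjacency graph in random order, taking an edge whenever both endpoints are free. Let $F(I)$ now be the expected size of this matching. It equals $m$ on an $m$-matching, and it is the sum of the scores $g_v=\frac12\Pr[v\text{ is matched}]$.

For a fixed order, compare the runs with and without a vertex $u$. Their sets of free vertices initially differ in one vertex. An edge taken in only one run moves this difference to the edge's other endpoint. The final sizes thus differ by at most one, and $F$ has sensitivity at most 2.

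Fischer and Noever [11] prove that the parallel random greedy algorithm for maximal independent set ends in $O(\log n)$ rounds on graphs with at most $n$ vertices, with failure probability any fixed inverse polynomial. Apply this to the line graph. For fixed $\kappa$, a view of depth $O(\log n)$ then suffices to draw a $\mathrm{Bernoulli}(g_v)$ variable, except with probability $n^{-\kappa-1}/4$.

Use a fresh order for each trial in (1). For $\eta\le1/2$, the expected number of trials is at most $\lambda n\le n$. The output is therefore within total variation distance $n^{-\kappa}/4$ of the release in Lemma 3.2.

**Proposition 5.5.** *For $\ell=2$, fixed $\kappa$, $\eta\le1/2$ and $\varepsilon\le1$, there is an $(\eta,O(\log n))$-local mechanism that is $(\varepsilon,n^{-\kappa})$-DP on all instances with at most $n$ users and detects every $m\le n/2$ above a constant multiple of $1/\eta+1/\varepsilon$.*

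For $\tau=\infty$ and $\eta=n^{-\Theta(1)}$, the range of depths in Theorem 4.4 is thus optimal up to a constant factor.

## 6 FUTURE WORK

For $\ell\ge3$ and no neighbor bound, we have shown that the optimal noise increase at bounded depth lies between $\eta^{-1/2}$ and $\eta^{-(1-1/\ell)}$, up to lower-order factors. The exponent remains open, including for triangle counting. It would also be useful to attain Theorem 5.3 at smaller depth and in time polynomial in the explored data.
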